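# The Ratio of Balanced Max-Cut to Min-Cut under the Triangle Inequality: A Better Bound for $k\ge 3$ and the Exact Value for Large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider partitions of a complete graph, whose edge weights satisfy the triangle inequality, into $k$ sets of equal size. Let $R_k$ be the worst-case ratio between the heaviest and the lightest such cut. Gonzalez and Murayama showed that $R_2=2$ and that $\frac{k}{k-1}\le R_k\le\frac{k+1}{k-1}$. We prove that
$$R_k\le 1+\frac{2}{k-2+2\sqrt{k-1}}$$
for every $k\ge2$, which improves their upper bound for all $k\ge3$. We also give instances, built from Turán graphs, that improve their lower bound for all $k\ge5$. Finally, we prove that these instances are worst possible once $k$ exceeds an absolute constant. This determines $R_k$ exactly for all but finitely many $k$.

## 1 Introduction

Dividing a weighted graph into parts of equal size is a basic task in circuit layout [5] and in clustering. An instance $I$ consists of an integer $k\ge 2$ and a complete graph on $n=km$ vertices, with non-negative edge weights that satisfy the triangle inequality. A *feasible solution* is a partition $P$ of the vertices into $k$ sets of size $m$. Its value $f(P)$ is the total weight of the edges between different sets. Following [2], the problems of minimizing and maximizing $f$ are called *(k,t)-Min-Cut* and *(k,t)-Max-Cut*. We write $f^*_{Min}(I)$ and $f^*_{Max}(I)$ for their optimal values.

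Let $R_k$ be the least number such that $f^*_{Max}(I)\le R_k f^*_{Min}(I)$ for every instance with $k$ sets. It is the approximation ratio guaranteed by an arbitrary feasible solution.

Gonzalez and Murayama [2, Theorem 8] gave the bounds $R_k\le\frac{k+1}{k-1}$ and $R_2\le2$, together with instances of ratio $\frac{k}{k-1}$. Their later report [3] announces instances that achieve its bound asymptotically. Guttmann-Beck and Hassin [4] studied a fixed number of sets of prescribed sizes, and obtained a 3-approximation for the minimum cut as well as bounds on the ratio between maximum and minimum cuts. (Our account of [3] and [4] rests on their abstracts.) Approximation schemes for metric bisection and related size-constrained problems appear in [1]. We know of no earlier determination of $R_k$ for any $k>2$.

In this paper we first show that $R_k\le 1+2/(k-2+2\sqrt{k-1})$. This formula gives the correct value for $k=2$, and it shows that $\frac{k+1}{k-1}$ cannot be approached for any fixed $k$. For sets of size $2\le m\le1+\sqrt{k-1}$ we give a refined bound, which is attained whenever $m$ divides $k$. We then construct instances whose ratio is within $O(k^{-5/2})$ of our general upper bound. The gap between the bounds in [2] is $1/(k-1)$.

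Our main result closes the remaining gap for all sufficiently large $k$. For these $k$ we prove that
$$R_k=\frac{L_k}{L_k-2},\qquad\text{where}\qquad L_k=\min_{1\le g\le k-1}\frac{k(k-2)+S_g}{k-g}. \tag{1}$$
Here $S_g=s_1^2+\cdots+s_g^2$, where $s_1,\dots,s_g$ are positive integers that sum to $k$ and differ by at most one.

## 2 Bounds for Every $k$

In this section we prove the general upper bound and then present the instances. Throughout the paper,
$$\sigma=1+\sqrt{k-1},\qquad\text{so that}\qquad \sigma^2=k+2\sqrt{k-1}=k-2+2\sigma .$$

**Theorem 1.** *Every instance $I$ satisfies*
$$f^*_{Max}(I)\le\frac{\sigma^2}{\sigma^2-2}\,f^*_{Min}(I).$$
*If $2\le m\le\sigma$, then it also satisfies*
$$f^*_{Max}(I)\le\frac{m(k+m-2)}{m(k+m-4)+2}\,f^*_{Min}(I).$$

We derive the theorem from an inequality with a remainder term, which is needed again in Section 3.

Fix feasible solutions $P=\{P_1,\dots,P_k\}$ and $Q=\{Q_1,\dots,Q_k\}$, and put $x_{ia}=|P_i\cap Q_a|/m$. Every row and every column of the matrix $X=(x_{ia})$ sums to one. A *cell* is a pair $u=(i,a)$ whose *mass* $x_u=x_{ia}$ is positive. For distinct cells $u$ and $v$, let $d(u,v)$ be the average weight of an edge between the corresponding vertex sets, and let $d(u,u)=0$. By averaging, $d$ satisfies the triangle inequality.

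Let $A$ be the sum of $x_ux_vd(u,v)$ over the unordered pairs of distinct cells in a common row, and let $C$ be the corresponding sum for columns. Then $f(Q)-f(P)=m^2(A-C)$. Given parameters $L>2$ and $1\le\lambda\le L/2$, define
$$\Delta=\frac{Lf(P)-(L-2)f(Q)}{m^2}=\frac{2f(P)}{m^2}-(L-2)(A-C).$$
Our goal is to show that $\Delta\ge0$.

We bound each distance within a row by paths of two edges through other rows. Spreading such paths over all intermediate points is the idea behind the routing scheme of Valiant and Brebner [7]. Here we reserve part of the available weight for paths whose intermediate cell shares a column with an endpoint.

Call an entry of $X$ *big* if it is at least $1/\lambda$, and *small* otherwise. Put
$$y_{ia}=\max\{0,1-\lambda x_{ia}\},\qquad \nu_{ia}=1-x_{ia}-y_{ia}=\min\{1-x_{ia},(\lambda-1)x_{ia}\}.$$
For a row $i$ and a cell $w=(j,b)$ with $j\ne i$, split $x_w$ into a reserved part and a free part,
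$$p_i(w)=\frac{x_w\nu_{ib}}{1-x_{ib}}\qquad\text{and}\qquad q_i(w)=\frac{x_wy_{ib}}{1-x_{ib}}.$$
For $w$ in row $i$, set $p_i(w)=q_i(w)=0$. The values $p_i(w)$ in column $b$ sum to $\nu_{ib}$, and the total free mass is
$$z_i=\sum_wq_i(w)=\sum_by_{ib}=k-1-\sum_b\nu_{ib}.$$

For $u$ in row $i$, let $r_u$ be the mean of $d(u,w)$ when $w$ has distribution $q_i/z_i$. If $z_i=0$, use any one distribution for the whole row. For distinct cells $u,v$ in a common row, the triangle inequality gives
$$e(u,v):=r_u+r_v-d(u,v)\ge0 .$$
Let $T$ be the sum of $x_ux_ve(u,v)$ over all such unordered pairs.

**Lemma 1.** *We have $\Delta\ge\sum_u\phi(x_u)r_u+(L-2\lambda)(C+T)$, where*
$$\phi(x)=\begin{cases}1-(L+2-k)x+Lx^2&\text{if }x\ge1/\lambda,\\ (k-L+\lambda)x+(L-2\lambda)x^2&\text{if }x<1/\lambda.\end{cases}$$

*Proof.* Sums over $\{u,v\}$ and $(u,v)$ range over unordered and ordered pairs of distinct cells in a common row, and $i$ denotes the row of $u$. Put
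$$F(u,v)=(L-2)x_ux_v-x_u\nu_v-x_v\nu_u\ \ge\ (L-2\lambda)x_ux_v .$$
Then
$$(L-2)A=\sum_{\{u,v\}}F(u,v)d(u,v)+\sum_{(u,v)}x_u\nu_vd(u,v).$$
In the last sum we use $\nu_vd(u,v)\le\sum_wp_i(w)\big(d(u,w)+d(w,v)\big)$, where $w$ ranges over the other cells in the column of $v$. After summing over $u\ne v$, the coefficient of $d(w,v)$ is $(1-x_v)p_i(w)=\nu_vx_w\le(\lambda-1)x_vx_w$. Hence
$$\sum_{(u,v)}x_u\nu_vd(u,v)\le\sum_{u,w}x_up_i(w)d(u,w)+2(\lambda-1)C .$$
On the other hand,
$$\frac{2f(P)}{m^2}=\sum_{u,w}x_up_i(w)d(u,w)+\sum_ux_uz_ir_u .$$
Combining these relations gives
$$\Delta\ge\sum_ux_uz_ir_u-\sum_{\{u,v\}}F(u,v)d(u,v)+(L-2\lambda)C .$$
Now substitute $d(u,v)=r_u+r_v-e(u,v)$. The terms $e(u,v)$ contribute at least $(L-2\lambda)T$. The coefficient of $r_u$ is
$$x_uz_i-\sum_{v\ne u}F(u,v)=(k-1)x_u-(L-2)x_u(1-x_u)+(1-2x_u)\nu_u .$$
This equals $\phi(x_u)$, because $\nu_u=1-x_u$ for a big cell and $\nu_u=(\lambda-1)x_u$ for a small one. ∎

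*Proof of Theorem 1.* Take $\lambda=L/2$. For small cells, $\phi(x)=(k-L/2)x$, which is non-negative if $L\le2k$.

For the first bound let $L=\sigma^2$. Then $L\le 2k$, and $\phi(x)=(1-\sigma x)^2$ for big cells. Lemma 1 gives $\Delta\ge0$, that is, $f(Q)\le\frac{L}{L-2}f(P)$.

For the second bound let $L=m(k+m-2)/(m-1)$. From $2\le m\le\sigma\le k$ we get $m^2\le L\le2k$. For big cells, $\phi(x)=(1-mx)(1-Lx/m)$. Every cell has mass at least $1/m$, so neither factor is positive, and again $\Delta\ge0$. ∎

We now give instances that come close to these bounds.

**Theorem 2.** *For every $k\ge2$ we have $R_k\ge L_k/(L_k-2)$, and this exceeds $k/(k-1)$ when $k\ge5$. The second bound of Theorem 1 is attained whenever $2\le m\le\sigma$ and $m$ divides $k$.*

*Proof.* Divide $k$ locations into $g$ groups of sizes $s_1,\dots,s_g$ as in (1). Put $m$ vertices at each location, where $m$ is a multiple of every $s_j$. An edge has weight 0 within a location, weight 2 between different locations of one group, and weight 1 between groups. The triangle inequality holds. For $g=1$ this is the instance of [2], and for $g\ge2$ the locations carry the shortest-path metric of a Turán graph.

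Let $Q$ be the partition into locations. Then
$$\frac{f(Q)}{m^2}=\binom k2+\sum_j\binom{s_j}2=\frac{k(k-2)+S_g}{2}.$$
Let $P$ divide group $j$ into $s_j$ sets, each with $m/s_j$ vertices from every location of that group. The edges inside these sets weigh $(s_j-1)m^2$ in total, so $f(P)=f(Q)-(k-g)m^2$. For the best $g$, the ratio $f(Q)/f(P)$ is $L_k/(L_k-2)$.

For $k\ge5$ we have $S_2\le(k^2+1)/2<k(k-2)$, so $L_k<2k$ and the ratio exceeds $k/(k-1)$. The last assertion follows by taking $g=k/m$. ∎

The following table compares the bounds, rounded to four decimals.

| $k$ | Lower bound in [2] | Theorem 2 | Theorem 1 | Upper bound in [2] |
|---|---|---|---|---|
| 3 | 1.5000 | 1.5000 | 1.5224 | 2.0000 |
| 4 | 1.3333 | 1.3333 | 1.3660 | 1.6667 |
| 5 | 1.2500 | 1.2727 | 1.2857 | 1.5000 |
| 6 | 1.2000 | 1.2353 | 1.2361 | 1.4000 |
| 8 | 1.1429 | 1.1765 | 1.1771 | 1.2857 |
| 20 | 1.0526 | 1.0748 | 1.0749 | 1.1053 |

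For a general comparison, use $\sigma^2=k-2+2\sigma$ to write
$$\frac{k(k-2)+S_g}{k-g}=\sigma^2+\frac{\sum_j(s_j-\sigma)^2}{k-g}.$$
With $g=\lceil k/\sigma\rceil$, every $s_j$ is $\sigma+O(1)$. Therefore
$$L_k=\sigma^2+\varepsilon,\qquad\text{where } 0\le\varepsilon=O(1/\sigma). \tag{2}$$
It follows that our two bounds on $R_k$ differ by $O(k^{-5/2})$.

## 3 Large $k$ Case

In this section we show that the instances of Theorem 2 are worst possible for large $k$.

**Theorem 3.** *There is an absolute constant $k_0$ such that $R_k=L_k/(L_k-2)$ for every $k\ge k_0$.*

Throughout the section $k$ is sufficiently large. All constants implied by $O(\cdot)$ are absolute, so they do not depend on $m$, the weights, or the partitions.

We apply Lemma 1 with $L=L_k$ and $\lambda=\sigma^{5/3}$. Note that $0<k-\lambda\le z_i\le k$. Put $h=L+2-k=2\sigma+\varepsilon$. Then
$$\begin{aligned}
\phi(x)&=1-hx+Lx^2\ge(1-\sigma x)^2-\varepsilon x&&\text{for big }x,\\
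\phi(x)&\ge(\lambda-h)x&&\text{for small }x,\\
\phi(x)&\le\lambda x+Lx^2&&\text{for all }x.
\end{aligned}\tag{3}$$

The difficulty is that $\phi$ now takes negative values. We use the remainder in Lemma 1 to replace all the $r_u$ by a common value, and then bound the sum of their coefficients by an integrality argument. Define
$$\phi^*(x)=\min\{\phi(x),2\lambda x\},\qquad K=C+T+\sum_{u:\,x_u\ge1/6}x_ur_u,\qquad\rho=\frac1k\sum_ux_ur_u .$$
By (3), $-\varepsilon x\le\phi^*(x)\le2\lambda x$. For $x\ge1/6$ we have $\phi(x)-\phi^*(x)\ge(L/6-h-2\lambda)x\ge kx/7$. Since also $L-2\lambda\ge k/7$, Lemma 1 gives
$$\Delta\ge\sum_u\phi^*(x_u)r_u+\frac k7K. \tag{4}$$

**Lemma 2.** *With $i$ denoting the row of $u$,*
$$\sum_{u,w}x_uq_i(w)\,|d(u,w)-r_u|\le12kK\qquad\text{and}\qquad\sum_ux_u|r_u-\rho|\le48K .$$

*Proof.* Fix a row $i$, let $T_i$ be its contribution to $T$, and draw $w$ from $q_i/z_i$. For $u$ in this row put $\delta_u=d(u,w)-r_u$ and $D_u=\mathbb E|\delta_u|\le2r_u$. For $u\neq v$, the variable $\delta_u+\delta_v$ has mean zero and is at least $-e(u,v)$. Hence $\mathbb E|\delta_u+\delta_v|\le2e(u,v)$.

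Multiply the inequality
$$2|\delta_u|\le|\delta_u+\delta_v|+|\delta_u+\delta_{v'}|+|\delta_v+\delta_{v'}|$$
by $x_ux_vx_{v'}$, sum over all triples in the row (repetitions allowed), and take expectations. With sums over row $i$, this gives
$$\sum_ux_uD_u\le6T_i+3\sum_ux_u^2D_u\le6T_i+\frac12\sum_ux_uD_u+6\sum_{u:\,x_u\ge1/6}x_ur_u .$$
Rearranging and summing over all rows yields $\sum_ux_uD_u\le12K$. The first inequality follows because $z_i\le k$.

For cells $u=(i,a)$ and $w=(j,b)$, define the symmetric weight
$$\omega(u,w)=\min\{q_i(w)/x_w,\ q_j(u)/x_u\}\in[0,1].$$
Since $|r_u-r_w|\le|d(u,w)-r_u|+|d(u,w)-r_w|$, the first inequality gives
$$\sum_{u,w}x_ux_w\,\omega(u,w)\,|r_u-r_w|\le24kK.$$
For $j\ne i$ we have $q_j(u)/x_u\ge y_{ja}\ge1-\lambda x_{ja}$. So for each fixed $u$,
$$\sum_wx_w(1-\omega(u,w))\le(k-z_i)+1+\lambda\sum_{j\ne i}x_{ja}\le2\lambda+1 .$$
Using $|r_u-r_w|\le|r_u-\rho|+|r_w-\rho|$ on the part weighted by $1-\omega$, we obtain
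$$k\sum_ux_u|r_u-\rho|\le\sum_{u,w}x_ux_w|r_u-r_w|\le24kK+(4\lambda+2)\sum_ux_u|r_u-\rho| .$$
The second inequality follows because $4\lambda+2\le k/2$. ∎

Next we show that $K$ also controls how far $X$ is from the block structure in Theorem 2. Let $B=X^{\mathsf T}X$, let $\beta$ be the largest entry of $B$, and put
$$Y=\sum_i\sum_{a\ne b}x_{ia}\,y_{ib}\,B_{ab}.$$
A term of $Y$ is positive when some row has cells in both columns $a$ and $b$, while row $i$ has a cell in column $a$ and a small entry in column $b$.

**Lemma 3.** $\rho Y\le(148+12k\beta)K$.

*Proof.* Consider cells $u=(i,a)$, $w=(j,b)$, $u'=(l,a)$ and $w'=(l,b)$, with $a\ne b$ and $i\ne j$. The triangle inequality gives
$$r_{u'}+r_{w'}-e(u',w')=d(u',w')\le d(u',u)+d(u,w)+d(w,w').$$
Consequently,
$$\begin{aligned}\rho\le{}&|r_u-\rho|+|r_{u'}-\rho|+|r_{w'}-\rho|\\&+e(u',w')+d(u,u')+d(w,w')+|d(u,w)-r_u| .\end{aligned}$$
Multiply by $x_uq_i(w)x_{u'}x_{w'}$ and sum over all such quadruples. The left side becomes $\rho Y$.

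For the first six terms on the right, use $q_i(w)\le x_w$ and the unit row and column sums of $X$. The first three contribute at most $48K$ each, by Lemma 2. The next three contribute at most $2T+2C+2C\le4K$. In the last term, summing over $l$ gives the factor $B_{ab}\le\beta$, so Lemma 2 bounds its contribution by $12k\beta K$. ∎

The last lemma concerns only the matrix $X$. Let $\Gamma=\sum_u\phi^*(x_u)$.

**Lemma 4.** *If $\Gamma<0$, then $\beta=O(1/\sigma)$ and $\Gamma\ge-O(\sigma^{1/2})\,Y$.*

*Proof.* We first bound the entries of $X$. The numbers $\phi^*(x_u)+\varepsilon x_u$ are non-negative, and their sum is less than $\varepsilon k$, which is $O(\sigma)$ by (2). If some cell had $\phi(x_u)>2\lambda x_u$, then (3) would give $x_u>\lambda/L$, and so $\phi^*(x_u)>2\lambda^2/L=\Theta(\sigma^{4/3})$. This is impossible, so $\phi^*(x_u)=\phi(x_u)$ for every cell.

Let $\eta_i$ be the total mass of the small cells in row $i$, and let $\eta=\sum_i\eta_i$. By (3),
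$$\sum_{u\text{ big}}(1-\sigma x_u)^2+(\lambda-h)\eta=O(\sigma).$$
In particular $\eta\le1/2$, and every entry of $X$ is $O(\sigma^{-1/2})$. Big entries satisfy $\sigma^2x^2\le(1-\sigma x)^2+2\sigma x$, and small entries satisfy $x^2\le x/\lambda$. Hence
$$\sum_ax_{ia}^2=O(1/\sigma)\ \text{ for all }i,\qquad\sum_ix_{ia}^2=O(1/\sigma)\ \text{ for all }a. \tag{5}$$
The Cauchy–Schwarz inequality now gives $\beta=O(1/\sigma)$.

Let $n_i$ be the number of big cells in row $i$. Their total mass is at least $1/2$, so (5) and Cauchy–Schwarz also give $1/n_i=O(1/\sigma)$. Put
$$N=\sum_in_i,\qquad\tau=\sum_i\frac1{n_i}=O(\sigma),\qquad U=\sum_{(i,a)\text{ big}}\Big(x_{ia}-\frac1{n_i}\Big)^2 .$$
Expanding the squares gives
$$\sum_{u\text{ big}}x_u^2=\tau+U-2\sum_i\frac{\eta_i}{n_i}. \tag{6}$$
Since $2L/n_i=O(\sigma)\le\lambda/2$, relations (3) and (6) imply
$$\Gamma\ge(N+L\tau-hk)+LU+\frac\lambda2\eta . \tag{7}$$

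We next compare $N+L\tau-hk$ with the definition of $L_k$. This quantity is negative by (7). Using $N\tau\ge k^2$ and $L\ge\sigma^2$, we deduce that $(k-\sigma\tau)^2<\varepsilon k\tau=O(\sigma^2)$. Thus $\tau=k/\sigma+O(1)$.

Let $g$ be an integer nearest to $\tau$, and let $s=\lfloor k/g\rfloor$. Then $1\le g\le k-1$ and $s=\sigma+O(1)$. The sizes that define $S_g$ all equal $s$ or $s+1$, so
$$S_g=(2s+1)k-s(s+1)g.$$
Each $n_i$ is an integer, so $(n_i-s)(n_i-s-1)\ge0$. Dividing by $n_i$ and summing gives
$$N\ge(2s+1)k-s(s+1)\tau .$$
The definition of $L_k$ in (1) gives $S_g+Lg-hk\ge0$. Therefore
$$N+L\tau-hk\ge\big(L-s(s+1)\big)(\tau-g)\ge-O(\sigma)\,|\tau-g| . \tag{8}$$

It remains to bound $|\tau-g|$. By (6), $|\operatorname{tr}B-\tau|\le U+2\eta$. We use the standard observation that a matrix close to a projection has trace close to an integer. The matrix $B$ is positive semidefinite and doubly stochastic, so each of its eigenvalues $\mu$ lies in $[0,1]$ and is within $2\mu(1-\mu)$ of 0 or 1. The distance from $\operatorname{tr}B$ to the nearest integer is thus at most
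$$2\operatorname{tr}(B-B^2)=\sum_{i,a,b}B_{ab}(x_{ia}-x_{ib})^2 .$$

We split this sum into three parts, counting zero entries as small.

- The terms with two big entries total at most $4U$, because $(x_{ia}-x_{ib})^2\le2(x_{ia}-1/n_i)^2+2(x_{ib}-1/n_i)^2$.
- The terms with two small entries total at most $2\eta$, because $(x_{ia}-x_{ib})^2\le x_{ia}+x_{ib}$.
- A small entry satisfies $y_{ib}+\lambda x_{ib}=1$, so the mixed terms total at most
$$2\sum_i\sum_{\substack{a:\,x_{ia}\text{ big}\\ b:\,x_{ib}\text{ small}}}B_{ab}x_{ia}^2(y_{ib}+\lambda x_{ib})\le2Y\max_ux_u+2\lambda\beta\eta\max_i\sum_ax_{ia}^2 .$$
By the bounds on the entries of $X$ and $B$ and by (5), this is $O(\sigma^{-1/2}Y+\eta)$.

Hence $|\tau-g|=O(U+\eta+\sigma^{-1/2}Y)$. Substituting into (7) and (8), we obtain
$$\Gamma\ge\big(L-O(\sigma)\big)U+\big(\lambda/2-O(\sigma)\big)\eta-O(\sigma^{1/2})Y\ge-O(\sigma^{1/2})Y .\qquad∎$$

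*Proof of Theorem 3.* If $\Gamma<0$, then Lemmas 3 and 4 give $\rho\Gamma\ge-O(\sigma^{3/2})K$. The same bound holds trivially if $\Gamma\ge0$. Since $|\phi^*(x)|\le2\lambda x$, inequality (4) and Lemma 2 give
$$\Delta\ge\rho\Gamma-2\lambda\sum_ux_u|r_u-\rho|+\frac k7K\ge\Big(\frac k7-96\sigma^{5/3}-O(\sigma^{3/2})\Big)K .$$
As $k=\sigma^2-2\sigma+2$, the right side is non-negative for all sufficiently large $k$. Thus $f(Q)\le\frac{L_k}{L_k-2}f(P)$ for all feasible $P$ and $Q$. Theorem 2 supplies an instance with equality. ∎

## 4 Discussion

We bounded the ratio between the optimal values of the $(k,t)$-Max-Cut and $(k,t)$-Min-Cut problems for every $k$, and found its exact worst case for all sufficiently large $k$. By Theorem 1, every feasible solution has relative error at most $2/(\sigma^2-2)$ for minimization and $2/\sigma^2$ for maximization. For $k\ge k_0$ the exact worst-case errors are $2/(L_k-2)$ and $2/L_k$.

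For Euclidean instances the worst-case ratio is the lower bound $k/(k-1)$ of [2], by a standard argument. Schoenberg's inequality [6] states that $\sum_{p,q}c_pc_q\|p-q\|\le0$ whenever $\sum_pc_p=0$. Taking $c=1$ on $P_i$ and $c=-1$ on $P_j$ shows that the weight inside these two sets is at most the weight between them. Summing over all pairs of sets bounds the total weight of the graph by $\frac{k}{k-1}f(P)$. Theorem 2 therefore separates general metrics from Euclidean ones for every $k\ge5$.

We have not computed $k_0$, and the value obtained from our proof would be very large. For $3\le k<k_0$ we have proved only that $R_k$ lies between the bounds of Theorems 1 and 2. We conjecture that (1) holds for every $k\ge2$. The first open case is whether $R_3=3/2$.
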